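\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Mixing Under Flow Reversal in Transport Networks:\\ Sharp Bounds Between Sender and Receiver Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fungi and slime molds spread nuclei and chemical cues through networks of tubes, and the flow in these tubes may reverse. Mentus and Roper measured the mixing in such a network by a receiver entropy $H$ and a sender entropy $H'$, and showed that reversing the flow exchanges the two. Here we ask how different $H$ and $H'$ can be for one and the same flow, and give asymptotically sharp answers as the number of nodes, $N$, grows. With arbitrary sources and sinks the largest ratio $H'/H$ is $(\frac12+o(1))\log_2N$. With one source and one sink it is $(\lambda+o(1))\log N/\log\log N$, where $\lambda=0.4978\ldots$ solves $\lambda e^{-\lambda}=1+\log\lambda$. On a grid of fixed dimension $d\ge2$, with freely placed sources and sinks, it is $(d+o(1))\log\log N$, and we find the whole limiting set of pairs of normalized entropies. Finally, for one source, one sink and a material cost exponent $0<\gamma<1$, we bound the difference between the flow-averaged entropies in terms of the logarithm of the excess dissipation, with the best possible coefficient. It follows that, for these $\gamma$, optimal mixing networks between opposite corners of a large grid mix almost equally well in both directions.
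\end{abstract}

\section{Introduction}

Since the work of Murray \cite{Murray}, biological transport networks have been compared with the networks that minimize friction for a given investment of material. This comparison explains when trees should be expected \cite{Bohn,Durand}, and how damage or fluctuating loads give rise to loops \cite{Corson,Katifori}. Friction does not depend on the direction of flow. If the sources and sinks of a network are exchanged, every flow reverses and the dissipation stays the same.

Foraging microorganisms also use their networks to mix, and for mixing the direction may matter. Mentus and Roper \cite{MR} introduced two entropies for a flow. The receiver entropy $H$ measures the diversity of places from which signals arrive at a node. The sender entropy $H'$ measures the diversity of places that are reached by signals leaving a node. They proved that the sender entropy of a flow is the receiver entropy of the reversed flow, which reduces the optimization of one to the optimization of the other. They also pointed out that, to compare the theory with an organism, one must decide which of the two entropies the organism favors.

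In this work we ask how much that decision can matter: \emph{how different can $H$ and $H'$ be for the same flow?} Equivalently, how much of its mixing can a network lose when it is run backward? The second form of the question is relevant to \emph{Physarum polycephalum}, whose protoplasm streams back and forth \cite{Alim}. For a path the two entropies agree. For a large network with $N$ nodes we find that three kinds of constraint limit their ratio:

1. \emph{The number of sources and sinks.} Without any constraint, the largest value of $H'/H$ is asymptotic to $\frac12\log_2N$, and is approached by a star. With one source and one sink it is asymptotic to $\lambda\log N/\log\log N$, where $\lambda=0.4978\ldots$ (Theorem \ref{thm:general}).

2. \emph{Space.} On a grid of dimension $d\ge2$, with freely placed sources and sinks, the largest ratio is only $(d+o(1))\log\log N$. We also determine all limiting pairs of normalized entropies on the grid (Theorems \ref{thm:lens} and \ref{thm:gridratio}).

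3. \emph{Energy.} With one source, one sink and a material cost exponent $0<\gamma<1$, a large gap between the flow-averaged entropies requires exponentially more dissipation than is needed by a path of the same mean length. As a result, the optimal networks of \cite{MR} between opposite corners of a grid have $H'/H=1+O(1/\log N)$ (Theorem \ref{thm:diss} and Corollary \ref{cor:opt}).

We know of no earlier inequality between $H$ and $H'$ for a single flow. The closest work outside \cite{MR} is that of Corominas-Murtra et al.\ \cite{CM1,CM2}, who compare forward and backward entropies on directed acyclic graphs in order to measure reversibility and hierarchy. Their entropies describe the choice of an entire path by an unbiased walker. The flow entropy of Tanyimboh and Templeman \cite{TT} also describes entire paths, and is unchanged by reversal.

In Section \ref{sec:model} we recall the model and represent the sender entropy by a Markov chain that is observed at two exponential times. This representation underlies our upper bounds. In Section \ref{sec:cascade} we build the networks that show sharpness. We treat grids in Section \ref{sec:grid}, arbitrary networks in Section \ref{sec:general}, and dissipation in Section \ref{sec:diss}.

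\section{Mathematical model and mixing entropies}\label{sec:model}

\subsection{Routes through a flow network}

We use the model of \cite{MR}. A network with at most $N$ nodes has conductances $\kappa_{ij}\ge0$ and boundary flows $Q_i$, which are positive at sources and negative at sinks. We write $x^\pm=\max(\pm x,0)$ and normalize so that $\sum Q_i^+=\sum Q_i^-=1$. Pressures $p_i$ drive a flow $q_{ij}=\kappa_{ij}(p_i-p_j)^+$ from $i$ to $j$, and the total flow through node $i$ is
\[
f_i=Q_i^++\sum_jq_{ji}=Q_i^-+\sum_jq_{ij}.
\]
Nodes with $f_i=0$ are discarded. Logarithms are natural unless a base is shown, and $\Lambda=\log N$ throughout.

A flow that is driven by pressures has no directed cycles. Conversely, every acyclic flow that conserves mass is driven by pressures. We may take
\begin{equation}\label{eq:realize}
p_i=\text{the largest number of edges in a directed path from }i,\qquad
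\kappa_{ij}=\frac{q_{ij}}{p_i-p_j}\le q_{ij}
\end{equation}
on the edges with $q_{ij}>0$, and give unused edges zero conductance. So a \textbf{flow} will mean any such acyclic flow.

\begin{definition}
The \textbf{route} $X=(X_1,\dots,X_\ell)$ is the Markov chain that starts at $i$ with probability $Q_i^+$, steps from $i$ to $j$ with probability $T_{ij}=q_{ij}/f_i$, and leaves the network at $i$ with probability $Q_i^-/f_i$.
\end{definition}

A route never repeats a node, and $\ell\ge2$ because a source is not a sink. The probability that a route at $i$ goes on to visit $j$ is $P_{ij}=\sum_{k\ge0}(T^k)_{ij}$, with $P_{ii}=1$. By conservation of mass, $f_i$ is the probability that the route visits $i$. Hence $\tilde q_{ij}=f_iP_{ij}$ is the probability that it visits $i$ and then $j$, and $\tilde q_{ij}\le f_j\le1$. We put
\[
F=\sum_if_i=\E\ell,\qquad \pi_i=\frac{f_i}F,\qquad a_j=\frac1{f_j}\sum_i\tilde q_{ij},\qquad b_i=\sum_jP_{ij}.
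\]
The \textbf{age} $a_j$ is the mean number of nodes that a route through $j$ visits up to and including $j$. The \textbf{remaining life} $b_i$ is the mean number that a route through $i$ visits from $i$ onward. Both are at least $1$. We write $a(i)$ for $a_i$, and similarly for other quantities, when this avoids nested subscripts.

\subsection{Receiver and sender entropies}

The distribution of signals received at $j$ and the distribution of signals sent from $i$ are
\[
\cP_j(i)=\frac{\tilde q_{ij}}{f_ja_j},\qquad \cP'_i(j)=\frac{\tilde q_{ij}}{f_ib_i}.
\]

\begin{definition}
With $H(\cdot)$ denoting Shannon entropy, the \textbf{receiver entropy} and the \textbf{sender entropy} are
\[
H=\sum_jf_jH(\cP_j),\qquad H'=\sum_if_iH(\cP'_i).
\]
Their \textbf{flow averages} are $h=H/F$ and $h'=H'/F$. Both averages lie in $[0,\Lambda]$.
\end{definition}

The route $x_1,\dots,x_k$ has probability $Q^+_{x_1}q_{x_1x_2}\cdots q_{x_{k-1}x_k}Q^-_{x_k}/(f_{x_1}\cdots f_{x_k})$. Therefore reversing the flow reverses the route, preserves $f$, and exchanges $a$ with $b$ and $H$ with $H'$. This is the equivalence principle of \cite[Section 2.5]{MR}. Because of it, every bound below also holds with $H$ and $H'$ exchanged.

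\subsection{A sender and its target are two observations of one chain}

Let $(Y_t)_{t\ge0}$ be the continuous-time Markov chain that starts at $i$ with probability $Q_i^+b_i/F$ and jumps from $i$ to $j$ at rate $T_{ij}b_j$. This is a time-changed Doob transform of the route, a standard device of potential theory. Let $\xi,\xi'$ be exponential random variables of mean $1$, independent of each other and of $Y$, and define
\[
I=Y_\xi,\qquad J=Y_{\xi+\xi'}.
\]
Let $\nu_t$ be the number of nodes that $Y$ has visited by time $t$.

\begin{lemma}\label{lem:clock}
We have $\Pr(I=i,J=j)=\pi_i\cP_i'(j)$, and
\begin{equation}\label{eq:lower}
h\ \ge\ \E\log a_I\ \ge\ \E\log\nu_\xi\ =\ \frac{\E\log\ell!}F\ \ge\ \max\{\tfrac12\log2,\ \log F-1\}.
\end{equation}
Moreover $\E[b(Y_s)/b(Y_t)]\le e^{t-s}$ whenever $s\le t$.
\end{lemma}

\begin{proof}
The total jump rate at $i$ is $\sum_jT_{ij}b_j=b_i-1$. So from $i$ the chain jumps to $j$ before an exponential clock of rate $1$ rings with probability $T_{ij}b_j/b_i$, and the clock rings first with probability $1/b_i$. Given $Y_0=x_1$, the probability that the nodes visited by time $\xi$ are exactly $x_1,\dots,x_k$ therefore telescopes to
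\[
T_{x_1x_2}\cdots T_{x_{k-1}x_k}/b_{x_1}.
\]
Summing over the sequences from $i$ to $j$ gives $\Pr(Y_\xi=j\mid Y_0=i)=\cP'_i(j)$. Averaging instead over the initial law shows that the sequence $x_1,\dots,x_k$ has probability $F^{-1}\Pr(X\text{ begins with }x_1,\dots,x_k)$. It follows that
\[
\Pr(I=i)=\pi_i,\qquad \E[\nu_\xi\mid I]=a_I,\qquad \Pr(\nu_\xi=k)=\Pr(\ell\ge k)/F.
\]
The Markov property now gives the joint law of $I$ and $J$.

Since $\cP_j(i)\le1/a_j$, we have $H(\cP_j)\ge\log a_j$, which is the first inequality in (\ref{eq:lower}). The second is Jensen's inequality. The last follows from $\ell!\ge2^{\ell/2}$ for $\ell\ge2$, and from $\log\ell!\ge\ell\log\ell-\ell$ together with convexity.

Finally, the generator of $Y$ applied to $1/b$ takes the value $\sum_jT_{ij}-(b_i-1)/b_i\le1/b_i$ at $i$. So $e^{-t}/b(Y_t)$ is a supermartingale.
\end{proof}

By Gibbs' inequality, for any positive weights with $\sum_j\omega_i(j)\le1$,
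\begin{equation}\label{eq:gibbs}
h'=\E\log\frac1{\cP'_I(J)}\le\E\log\frac1{\omega_I(J)}.
\end{equation}
Thus $h$ is bounded below by what the chain does at time $\xi$, and $h'$ is bounded above by what it does at time $\xi+\xi'$. The laws of these two times do not depend on the network. To compare them, define
\[
\psi(x)=x\log(e/x)\quad(0<x\le1),\qquad \psi(0)=0,\qquad\psi(x)=1\quad(x\ge1).
\]
This function is continuous and nondecreasing, $\psi(x)/x$ is nonincreasing, and $\psi(x)\le2\sqrt x$.

\begin{lemma}\label{lem:hardy}
Let $(G_t)$ be a process that is determined by $Y$, with $0\le G_t\le A$. Then $\E G_{\xi+\xi'}\le A\,\psi(\E G_\xi/A)$. In particular, $\Pr(J\in S)\le\psi(\Pr(I\in S))$ for every set of nodes $S$.
\end{lemma}

For a path this is the classical estimate for Hardy's averaging operator that lies behind the $L\log L$ inequality of Hardy and Littlewood \cite{HL}.

\begin{proof}
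The density of $\xi+\xi'$ is $te^{-t}$, and $t\le t_0+(t-t_0)^+$. So $\E G_{\xi+\xi'}\le t_0\,\E G_\xi+Ae^{-t_0}$ for all $t_0\ge0$. Minimize over $t_0$.
\end{proof}

\section{Networks that send better than they receive}\label{sec:cascade}

\subsection{Cascades and their entropies}

Our examples pass a shrinking fraction of the fluid through longer and longer bundles of parallel strands. A receiver then sees mostly its own strand, because the earlier bundles are short. A sender sees all the strands of the later bundles, because their length makes up for their small flow.

\begin{definition}
A \textbf{cascade} is a flow with one source and one sink, made of stages $0,1,\dots,K$ that carry flows $1=\theta_0>\theta_1>\dots>\theta_K>\theta_{K+1}=0$, and a \textbf{drain}, which is a directed path ending at the sink.
\begin{itemize}
\item Stage $0$, the \textbf{stem}, is one strand (directed path) of $L_0$ nodes. It starts at the source, and its last node is its outlet.
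\item In stage $k\ge1$, a tree directed away from an inlet node feeds $W$ disjoint strands, each with flow $\theta_k/W$. A second tree collects their flow at an outlet node. The strands have $L_k$ nodes on average, and at most $2L_k$ nodes each.
\item The outlet of stage $k$ passes flow $\theta_{k+1}$ to the next inlet, and the remainder to a node of the drain.
\end{itemize}
We require that $L_0\le L_1$, and that $L_{k+1}=\rho L_k$ for $1\le k<K$, where $\rho\ge2$. We write $m_k=\theta_kL_k$ and $M_k=\sum_{l\ge k}m_l$.

The nodes of the trees and of the drain are \textbf{auxiliary}. Let $g_k$ be the largest number of auxiliary nodes on a route whose last stage is $k$. The cascade has \textbf{overhead} $\eta$ if $g_0\le\eta M_0$ and $g_k\le\eta L_k$ for all $k\ge1$.
\end{definition}

\begin{lemma}\label{lem:cascade}
A cascade with at most $N$ nodes and overhead $\eta\le1$ has $M_0\le F\le(1+2\eta)M_0$ and
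\begin{equation}\label{eq:cascadeH}
H=\sum_{k=0}^Km_k\log L_k+O\Big(M_0\Big(1+\eta\Lambda+\frac{\Lambda\log\rho}\rho\Big)\Big),
\end{equation}
with an absolute implied constant. Also $H'\ge\log(WL_1)\sum_{k<K}S_k$, for numbers $S_k$ that satisfy
\begin{equation}\label{eq:S1}
S_k\ge\frac{m_kM_{k+1}}{M_{k+1}+2m_k+2\eta M_k}.
\end{equation}
If all strands of stage $k$ have the same length, in particular if $k=0$, then also
\begin{equation}\label{eq:S2}
S_k\ge M_{k+1}\log\frac{M_k}{M_{k+1}+3\eta M_k}.
\end{equation}
\end{lemma}

\begin{proof}
The sum of $f_i$ over the strand nodes of stage $k$ is $m_k$. A route through any given strand node of that stage visits on average at most $\sum_{l\ge k}\theta_lg_l/\theta_k\le2\eta M_k/\theta_k$ auxiliary nodes. The case $k=0$ gives the bounds on $F$, and shows that the auxiliary nodes contribute at most $2\eta M_0\Lambda$ to $H$.

Let $j$ be the $t$-th node of a strand in stage $k$. Then $H(\cP_j)\ge\log a_j\ge\log t$. By convexity of $x\log x$, the strands of stage $k$ contribute at least $m_k(\log L_k-1)$ to $H$.

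For the upper bound, if $k\le1$ then $\cP_j$ is supported on at most $4L_k$ nodes. If $k\ge2$, the part of its support inside stage $k$ is a path with between $t$ and $3L_k$ nodes. The mean number of nodes that a route through $j$ visits before stage $k$ is at most $\sum_{l<k}L_l+g_{k-1}\le4L_k/\rho=:A$. So $\cP_j$ gives the earlier stages probability at most $A/(A+t)$, and
\[
H(\cP_j)\le\log2+\log(3L_k)+\frac{A\Lambda}{A+t}.
\]
Since $\sum_{t\le2L_k}A/(A+t)\le A\log(1+\rho/2)\le A\log\rho$, these strands contribute at most $m_k(\log(6L_k)+4\Lambda\log\rho/\rho)$. This proves (\ref{eq:cascadeH}).

Now let $i$ be the $t$-th node from the end of a strand in stage $k<K$. A route through $i$ visits on average $M_{k+1}/\theta_k$ strand nodes of later stages. So $\cP_i'$ gives these nodes total probability at least
\begin{equation}\label{eq:later}
\frac{M_{k+1}}{\theta_kt+M_{k+1}+2\eta M_k}.
\end{equation}
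For each $l>k$, $\cP'_i$ is constant on the $WL_l$ strand nodes of stage $l$, so its value there is at most $1/(WL_1)$. Hence $H(\cP_i')$ is at least $\log(WL_1)$ times (\ref{eq:later}). Let $S_k$ be the sum of (\ref{eq:later}), weighted by $f_i$, over the strand nodes of stage $k$. Then (\ref{eq:S1}) follows from $\theta_kt\le2m_k$. For (\ref{eq:S2}), compare the sum over $t=1,\dots,L_k$ with the integral over $[1,L_k+1]$, and use $\theta_k\le\theta_kg_k\le\eta M_k$.
\end{proof}

\subsection{Cascades fit in a grid}

\begin{definition}
A \textbf{grid} of dimension $d\ge2$ is a graph on $\{0,\dots,n-1\}^d$ that contains all nearest-neighbor edges, and in which no edge changes any coordinate by more than $1$. For flows on a grid we set $N=n^d$.
\end{definition}

The square and triangular ambient networks of \cite{MR} are grids of dimension $2$. We keep $d$ fixed, and implied constants may depend on it.

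\begin{lemma}\label{lem:embed}
Let $w,L_0,K$ be positive integers, let $s,R$ be positive even integers, and put $s_k=sR^{k-1}$. Suppose that $L_0\le ws^d$ and $L_0+4ws_K<n$. Then, for any choice of the $\theta_k$, the grid contains a cascade with
\[
W=w^{d-1},\qquad L_k=ws_k^d\ \ (k\ge1),\qquad\rho=R^d,\qquad\eta=O(1/L_0+1/s),
\]
and with at most $L_0+(5ws_K)^d$ nodes. The source and sink can be put at opposite corners of the grid by adding one node to the stem and at most $dn$ nodes to the drain. The overhead then grows by $O(n/M_0+n/L_1)$.
\end{lemma}

\begin{proof}
Call the line $\{(x_1,1,0,\dots,0)\}$ the axis, and let the stem be its first $L_0$ nodes. Give stages $1,\dots,K$ consecutive ranges of $x_1$, with $ws_k+2$ layers for stage $k$. In total this takes at most $4ws_K$ layers. In the middle $ws_k$ layers of stage $k$, place a cube of side $ws_k$ that lies in $x_2\ge1$ and has one edge on the axis.

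Cut this cube into $s_k^d$ blocks of side $w$. Fix a Hamiltonian path through one layer of blocks, starting at the block on the axis, and traverse the successive layers of blocks along this path, alternately forward and backward. Since $s_k$ is even, this gives a path through all the blocks that starts and ends on the axis. We enter the first block and leave the last block in the direction of increasing $x_1$.

Each block now has distinct entry and exit faces. Partition it into $w^{d-1}$ paths that join these faces, using parallel segments if the faces are opposite and nested L-shapes if they are adjacent. These paths have $w$ nodes on average and fewer than $2w$ each. Joined from block to block, they form the strands.

In the first layer of the stage, take a spanning tree of the $w^{d-1}$ nodes that face the starts of the strands. Root it on the axis, and choose it so that every path from the root has at most $dw$ nodes. Do the same in the last layer. The two roots are the inlet and the outlet.

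The drain runs along $\{(x_1,0,\dots,0)\}$ in the direction of decreasing $x_1$, from the neighbor of the last outlet to the neighbor of the end of the stem. Then $g_0=1$, and for $k\ge1$ we have $g_k\le2kdw+4ws_k+1=O(ws_k)=O(L_k/s)$.

For the corner placement, add the origin to the start of the stem. Let the drain run instead in the direction of increasing $x_1$, and continue it through the unused face $x_1=n-1$ to the opposite corner. (If $L_0=1$, first extend the stem by one node along the axis and use $(0,0,\dots,0)$ as the source by exchanging the roles of the two lines; we only apply the corner placement with $L_0\ge2$.) Each $g_k$ grows by at most $dn$.
\end{proof}

\section{On a grid each entropy controls the other}\label{sec:grid}

Say that $(x,y)$ is \textbf{attainable} if it is the limit of $(h/\Lambda,h'/\Lambda)$ along a sequence of flows on $d$-dimensional grids with $N\to\infty$. By a diagonal argument, the attainable set is closed.

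\begin{theorem}\label{thm:lens}
The attainable set is
\[
\{(x,y)\in[0,1]^2:\ y\le\psi(dx)\ \text{ and }\ x\le\psi(dy)\}.
\]
It is the same whether we allow arbitrary boundary flows, or only one source and one sink at freely chosen nodes. If the source and the sink are at opposite corners, the attainable set is $[1/d,1]^2$.
\end{theorem}

\begin{theorem}\label{thm:gridratio}
The supremum of $H'/H$ over flows on a $d$-dimensional grid is $(d+o(1))\log\log N$, both for arbitrary boundary flows and for one freely placed source and sink. For a source and a sink at opposite corners it is $d+o(1)$.
\end{theorem}

Intuitively, a signal can only reach many nodes of a grid by traveling far, and a node that receives fluid from far away has a large receiver entropy. The factor $\log\log N$ appears because a small amount of far-traveled fluid can be seen by many senders.

\begin{proof}[Proof of the upper bounds in both theorems]
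Fix $\epsilon>0$. There is a constant $A_\epsilon$, independent of $n$, such that the weights $\omega_i(j)=e^{-A_\epsilon}(1+\|i-j\|_\infty)^{-d-\epsilon}$ sum to at most $1$. Since $Y$ moves along edges of the grid, $1+\|I-J\|_\infty\le\min(n,\nu_{\xi+\xi'})$. Apply (\ref{eq:gibbs}), then Lemma \ref{lem:hardy} with $G_t=\log\min(n,\nu_t)$, and then (\ref{eq:lower}). We obtain, for every flow on the grid,
\begin{equation}\label{eq:gridbound}
h'\le(d+\epsilon)\,\psi\Big(\frac h{\log n}\Big)\log n+A_\epsilon .
\end{equation}
Dividing by $\Lambda=d\log n$, and letting $N\to\infty$ and then $\epsilon\to0$, gives $y\le\psi(dx)$. Reversal gives $x\le\psi(dy)$. Dividing instead by $h\ge\frac12\log2$ gives $H'/H\le(d+\epsilon)\log\log N+O_\epsilon(1)$.

In the corner geometry every route has at least $n$ nodes. So (\ref{eq:lower}) gives $\log n-1\le h,h'\le d\log n$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:lens}]
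Fix $0<z\le1$ and $0\le u\le v\le du$ with $v<1$. In Lemma \ref{lem:embed} take
\begin{equation}\label{eq:params}
L_0=R=2\lceil\Lambda\rceil,\qquad K=\lceil\log\Lambda\rceil,\qquad w=\Big\lceil N^{\frac{v-u}{d-1}}\Big\rceil,\qquad s=R\Big\lceil N^{\frac{du-v}{d(d-1)}}\Big\rceil.
\end{equation}
Since $R^K=N^{o(1)}$, we have $L_k=N^{u+o(1)}$ and $WL_k=(ws_k)^d=N^{v+o(1)}$, uniformly for $1\le k\le K$. So for all large $n$ the cascade fits in the grid, has $N^{v+o(1)}$ nodes, and has $\eta=O(1/\Lambda)$ and $\rho\ge\Lambda^2$.

Choose the flows so that $m_1=\dots=m_K$. Let the common value be $zL_0/((1-z)K)$ if $z<1$, and $L_1/2$ if $z=1$. In both cases the $\theta_k$ decrease strictly for large $n$, and $M_1/M_0\to z$.

Equation (\ref{eq:cascadeH}) gives $h/\Lambda\to zu$. By (\ref{eq:S2}), $S_0/M_0\ge z\log(1/z)-o(1)$. By (\ref{eq:S1}),
\[
\sum_{k=1}^{K-1}S_k\ge\frac{M_1}K\sum_{k=1}^{K-1}\frac{K-k}{K-k+2+2\eta K}=(z-o(1))M_0.
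\]
Therefore $h'/\Lambda\ge v\psi(z)-o(1)$. For the opposite inequality, use (\ref{eq:gibbs}) with the average of the uniform distributions on the stem and on the whole cascade. The probability that $I$ lies outside the stem tends to $z$, so Lemma \ref{lem:hardy} gives $h'\le\log(2L_0)+(v\psi(z)+o(1))\Lambda$. Thus $(zu,v\psi(z))$ is attainable. By closure this is also true when $v=1$.

Now let $0\le x\le y\le\psi(dx)$. If $y\le dx$, take $z=1$, $u=x$ and $v=y$. Otherwise $0<dx<1$, and the equation $\log(e/z)=y/(dx)$ has a solution $z\in[dx,1)$. Take $u=x/z$ and $v=du$. In each case $(zu,v\psi(z))=(x,y)$. The points with $y\le x$ are obtained by reversal.

For the corner geometry take $z=1$ and $1/d<u\le v<1$. Then $M_0\ge L_1/2=N^{u+o(1)}$, so the corner version of the cascade still has $\eta=O(1/\Lambda)$, and it attains $(u,v)$. Closure, and reversal followed by a reflection of the construction through the center of the grid, give all of $[1/d,1]^2$.
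\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:gridratio}]
The corner cascades just constructed exist for all large $n$ and have $H'/H\to v/u$, which can be arbitrarily close to $d$. For a freely placed source and sink, take
\[
K=1,\qquad L_0=\lceil\Lambda/\log\Lambda\rceil,\qquad s=R=2\lceil\Lambda\rceil,\qquad w=\lfloor n/(5s)\rfloor,\qquad m_1=\log\Lambda.
\]
Then $\eta M_0=O(1)$, $L_1=N^{1/d+o(1)}$ and $WL_1=N^{1-o(1)}$. By (\ref{eq:cascadeH}) and (\ref{eq:S2}),
\begin{align*}
H&=m_1\log L_1+O(\Lambda)=(1/d+o(1))\Lambda\log\Lambda,\\
H'&\ge(1-o(1))\Lambda\,m_1\log\frac{L_0}{m_1+O(1)}=(1-o(1))\Lambda\log^2\Lambda.\qedhere
\end{align*}
\end{proof}

\section{The largest asymmetry in an arbitrary network}\label{sec:general}

The function $1+\log x-xe^{-x}$ is increasing on $(0,1)$, negative at $1/3$ and positive at $1/2$. Let $\lambda=0.4978\ldots$ be its zero, and put $r=\lambda e^{-\lambda}=1+\log\lambda=0.3026\ldots$. Then
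\begin{equation}\label{eq:lambda}
\lambda=e^{r-1},\qquad r=e^{r-1-\lambda}.
\end{equation}

\begin{theorem}\label{thm:general}
The supremum of $H'/H$ over flows with at most $N$ nodes is
\begin{itemize}
\item[(a)] $(\frac12+o(1))\log_2N$, if the boundary flows are arbitrary;
\item[(b)] $(\lambda+o(1))\log N/\log\log N$, if there is one source and one sink.
\end{itemize}
Both statements remain true if the network is required to be planar.
\end{theorem}

The constant in (b) comes from a tradeoff. A flow can be split into $N^{1-o(1)}$ strands without adding to the entropy of receivers on those strands. To be split again it must first be merged, and receivers below the merger see all of the strands. Their extra entropy is diluted only when the routes have grown longer by a factor of about $\Lambda$. So each repetition adds about $\log\Lambda$ to the receiver entropy of the fluid that takes part in it.

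\subsection{Typical senders and targets}

For nodes with $P_{ij}>0$ define the nonnegative quantities
\[
\phi_i=\frac1\Lambda\log\frac1{f_i},\qquad\delta_{ij}=\frac1\Lambda\log\frac{f_j}{\tilde q_{ij}},\qquad Z_{ij}=\frac1\Lambda\log\frac1{\cP'_i(j)}.
\]
Here $\phi_i$ measures how finely the flow is divided at $i$, and $\delta_{ij}$ measures how much the fluid from $i$ has been diluted at $j$. From the definitions, and from $P_{ik}\ge P_{ij}P_{jk}$,
\begin{equation}\label{eq:Z}
Z_{ij}=\phi_j-\phi_i+\delta_{ij}+\frac{\log b_i}\Lambda,\qquad\delta_{ik}\le\delta_{ij}+\delta_{jk}.
\end{equation}
There are at most $N$ targets, so $\Pr(Z_{IJ}>1+t)\le N^{-t}$. Hence
\begin{equation}\label{eq:trunc}
h'/\Lambda=\E Z_{IJ}\le\E\min(Z_{IJ},1)+1/\Lambda.
\end{equation}

\begin{definition}
Let $B=\lceil\log^2\Lambda\rceil$ and $\epsilon=(\log\Lambda)^{-1/2}$. A pair $(i,j)$ with $P_{ij}>0$ is \textbf{typical} if:
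\begin{itemize}
\item[(T1)] $\phi_x\le1+\epsilon$, $a_x<2^B$ and $B^{-2}\le a_x/b_x\le B^2$, for both $x=i$ and $x=j$;
\item[(T2)] $Z_{ij}\le\phi_j+\epsilon$;
\item[(T3)] if $a_j\le\Lambda b_i/B$, then $\delta_{ij}\le\epsilon$.
\end{itemize}
\end{definition}

By (T1), the term $(\log b_i)/\Lambda$ in (\ref{eq:Z}) is $o(1)$, uniformly over typical pairs.

\begin{lemma}\label{lem:typical}
Along any sequence of flows with $N\to\infty$ and $h\le3\log\Lambda$, the pair $(I,J)$ is typical with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of nodes, and let $\Pi$ be the probability that the route meets $S$. Count the nodes of the route from its first visit to $S$ onward, with count $0$ if there is no visit. The mean count lies between $F\pi(S)$ and $F$. By the Markov property it also lies between $\Pi\min_Sb$ and $\Pi\max_Sb$. So $F\pi(S)\le\Pi\max_Sb$ and $\Pi\min_Sb\le F$. By reversal the same inequalities hold for $a$, and therefore
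\begin{equation}\label{eq:ab}
\pi(S)\le\frac{\max_Sa}{\min_Sb},\qquad\pi(S)\le\frac{\max_Sb}{\min_Sa}.
\end{equation}

We check (T1) for $I$. It then holds for $J$ by Lemma \ref{lem:hardy}. First, $\Pr(\phi_I>1+\epsilon)\le N^{-\epsilon}\to0$. Second, (\ref{eq:lower}) and Markov's inequality give $\Pr(a_I\ge2^B)\le h/(B\log2)\to0$. Third, the nodes with $a<2^B$ and $a/b\notin[B^{-2},B^2]$ are covered by the $2B$ sets
\[
\{2^{k-1}\le a<2^k,\ b>B^2a\},\qquad\{2^{k-1}\le b<2^k,\ a>B^2b\},\qquad1\le k\le B.
\]
By (\ref{eq:ab}) each has probability at most $2/B^2$.

For (T2), the event $\cP'_I(J)<\pi_J/\Lambda$ has probability at most $1/\Lambda$. Outside this event $Z_{IJ}\le\phi_J+\log(F\Lambda)/\Lambda$, and $F\le e\Lambda^3$ by (\ref{eq:lower}).

For (T3), if $a_j\le\Lambda b_i/B$ then
\[
\Pr(I=i,J=j)=\frac{\tilde q_{ij}}{Fb_i}\le\frac\Lambda B\,\pi_j\cP_j(i).
\]
Also $\Lambda\delta_{ij}\le\log(1/\cP_j(i))$. So these pairs contribute at most $h/B\le3\epsilon^2$ to $\E\delta_{IJ}$, and (T3) fails with probability at most $3\epsilon$.
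\end{proof}

\subsection{With many sinks, a star is asymptotically optimal}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
A source that feeds $N-1$ sinks directly and equally has $H=\log2$ and $H'=\log2+\frac12\log(N-1)$. This planar flow gives the lower bound.

For the upper bound it is enough to consider sequences of flows with $h'/h\ge\frac12\log_2N$. Since $h'\le\Lambda$, they have $h\le2\log2$. By (\ref{eq:lower}), Markov's inequality and Lemma \ref{lem:hardy}, $a_J\le\Lambda/B$ with probability $1-o(1)$. As $b_I\ge1$, Lemma \ref{lem:typical} then gives $\delta_{IJ}\le\epsilon$ with probability $1-o(1)$.

Put $\chi_i=(1-\phi_i)^+\in[0,1]$. By (\ref{eq:Z}), (T1) and (\ref{eq:trunc}), $h'/\Lambda\le\E(\chi_I-\chi_J)^++o(1)$. In terms of the route, this says that
\begin{equation}\label{eq:star}
\frac{H'}\Lambda\le\E\sum_{k=1}^\ell\frac{\mu(X_k)}{b(X_k)}+o(F),\qquad\text{where }\ \mu_i=\sum_jP_{ij}(\chi_i-\chi_j)^+.
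\end{equation}
The term $j=i$ vanishes, so $\mu_i\le\chi_i(b_i-1)$. When $\chi_i>0$ this gives $\mu_i/b_i\le\chi_i\mu_i/(\chi_i+\mu_i)$. In all cases, therefore,
\[
\mu_i/b_i\le\tfrac14(\chi_i+\mu_i)\qquad\text{and}\qquad\mu_i/b_i\le\chi_i .
\]

In (\ref{eq:star}) use the first bound for $k\le3$ and the second for $k\ge4$. By the Markov property, $\mu(X_k)$ is at most the conditional mean of $\sum_{l>k}(1-\chi(X_l))$ given $X_1,\dots,X_k$. We make this replacement and collect the terms that involve $\chi=\chi(X_l)$. Their total is
\[
\tfrac14\big(\chi+(l-1)(1-\chi)\big)\quad(l\le3),\qquad\chi+\tfrac34(1-\chi)\quad(l\ge4).
\]
For $l=1,2,3,4,\dots$ these totals are at most $\frac14,\frac14,\frac12,1,\dots$. Since $\ell\ge2$, their sum is at most $\frac12\log_2\ell!$. By (\ref{eq:lower}), $\E\log\ell!\le H$ and $F=O(H)$. So $H'/\Lambda\le(1+o(1))H/(2\log2)$.
\end{proof}

\subsection{With one source and one sink, cascades are asymptotically optimal}

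We first solve a limiting problem along a single trajectory of $Y$. In this problem $\varphi$ plays the role of $\phi$, and the $\sigma_k$ are the times at which the flow is allowed to merge.

\begin{lemma}\label{lem:limit}
Let $0=\sigma_1<\dots<\sigma_K<\sigma_{K+1}=\infty$, and let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing on each interval $[\sigma_k,\sigma_{k+1})$. For $s<t$, put $\zeta(s,t)=\varphi(t)-\varphi(s)$ if $s$ and $t$ lie in the same interval, and $\zeta(s,t)=\varphi(t)$ otherwise. Then
\[
\iint_{0<s<t}e^{-t}\zeta(s,t)\,ds\,dt\le\lambda\sum_{k=1}^Ke^{-\sigma_k}.
\]
\end{lemma}

\begin{proof}
The left side is linear in $\varphi=\int_0^1\mathbf 1_{\varphi>y}\,dy$. So we may assume that $\varphi$ is the indicator of a union of intervals $(z_k,\sigma_{k+1})$, with $\sigma_k\le z_k\le\sigma_{k+1}$. By continuity we may take $z_K$ finite. The integral then equals $\sum_kz_k(e^{-z_k}-e^{-\sigma_{k+1}})$.

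Subtract $\lambda\sum_{k\ge2}e^{-\sigma_k}$ and use $e^{-\sigma_k}\ge e^{-z_k}$. The result is at most
\[
z_1e^{-z_1}+\sum_{k=2}^K(z_k-z_{k-1}-\lambda)e^{-z_k}.
\]
The inequality $x\le e^{x-1}$, with $x=z_k-z_{k-1}-\lambda+r$, and (\ref{eq:lambda}) give $z_k-z_{k-1}-\lambda\le re^{z_k-z_{k-1}}-r$. The sum is therefore bounded by a telescoping sum, which is at most $re^{-z_1}$. Finally $(z_1+r)e^{-z_1}\le e^{r-1}=\lambda e^{-\sigma_1}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}(b)]
It is enough to consider sequences of flows with $h'/h\ge\lambda\Lambda/\log\Lambda$. They have $h\le3\log\Lambda$, so Lemma \ref{lem:typical} applies.

\emph{Step 1: routes are long.} Every route ends at the sink, so the receiver distribution at the sink is $\pi$, and $H\ge H(\pi)$. Use (\ref{eq:gibbs}) with $\omega_i(j)=\frac12(\pi_j+1/N)$, and Lemma \ref{lem:hardy} with $G_t=\min\{\log(1/\pi(Y_t)),\Lambda\}$. This gives
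\[
h'\le\log2+\Lambda\psi(H/\Lambda)\le\log2+2\sqrt{\Lambda H}.
\]
On the other hand, $h\ge\frac12\log2$ implies that $h'\ge\Lambda^{1-o(1)}$. Hence $H\ge\Lambda^{1-o(1)}$, and by (\ref{eq:lower})
\begin{equation}\label{eq:long}
F=H/h\ge\Lambda^{1-o(1)},\qquad h\ge(1-o(1))\log\Lambda.
\end{equation}

\emph{Step 2: sampling the chain.} Fix an integer $n\ge2$ and put $\Delta=n^{-1/2}$. Until the end of the proof, $o(1)$ refers to $N\to\infty$ with $n$ fixed. For $1\le k\le n$ let $U_k=[(k-1)\Delta,k\Delta)$. Choose $t_k$ uniformly in $U_k$, independently of each other and of $Y$, and put $y_k=Y_{t_k}$.

The pair $(\xi,\xi+\xi')$ has density $e^{-t}$ on $0<s<t$. So for $k<l$, the law of $(y_k,y_l)$ is at most $\Delta^{-2}e^{n\Delta}$ times the law of $(I,J)$. Consequently, with probability $1-o(1)$, all these pairs are typical. The chain starts at the source, where $b=F$. By the last statement of Lemma \ref{lem:clock} and Markov's inequality, with probability $1-o(1)$ we also have
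\[
b(y_1)\ge F/B,\qquad b(y_k)\ge b(y_{k-1})/B\quad(2\le k\le n).
\]
In Steps 3 and 4 we work on the event that all of these properties hold.

\emph{Step 3: merging increases the age.} Call $k$ a \emph{break} if $k=1$ or $a(y_k)>\Lambda b(y_{k-1})/B$. Let $\beta_l$ be the number of breaks $k\le l$. At a break $k\ge2$, (T1) gives $b(y_k)\ge\Lambda B^{-3}b(y_{k-1})$. Since $B=\Lambda^{o(1)}$, it follows from Step 2, (\ref{eq:long}) and (T1) that
\begin{equation}\label{eq:breaks}
\beta_l\le\frac{\log a(y_l)}{\log\Lambda}+o(1).
\end{equation}

\emph{Step 4: between breaks the flow only divides.} Suppose that $k<l$ and that none of $k+1,\dots,l$ is a break. By (T3) and (\ref{eq:Z}), $\delta(y_k,y_l)\le n\epsilon$, and so
\[
0\le Z(y_k,y_l)=\phi(y_l)-\phi(y_k)+o(1).
\]
Let the $\sigma$'s be the left endpoints of the cells $U_k$ for which $k$ is a break. On $U_l$, define $\varphi$ to be the maximum of $\min(\phi(y_k),1)$, where $k$ runs from the last break not exceeding $l$ up to $l$. Continue $\varphi$ as a constant beyond $U_n$.

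Then $\varphi$ satisfies the hypothesis of Lemma \ref{lem:limit}. By the last display and (T1), $\varphi=\phi(y_l)+o(1)$ on $U_l$. Using (T2) for pairs that are separated by a break, we get $Z(y_k,y_l)\le\zeta(s,t)+o(1)$ for all $k<l$, $s\in U_k$ and $t\in U_l$.

Put $e_l=\int_{U_l}e^{-t}dt$. The sum of $e^{-\sigma}$ over the breaks equals $\sum_le_l\beta_l+\beta_ne^{-n\Delta}$. Since $\zeta\ge0$, Lemma \ref{lem:limit} and (\ref{eq:breaks}) give
\begin{equation}\label{eq:pathwise}
\sum_{k<l}\Delta e_l\min(Z(y_k,y_l),1)\le\frac\lambda{\log\Lambda}\sum_le_l\log a(y_l)+ne^{-\sqrt n}+o(1).
\end{equation}

\emph{Step 5: averaging.} The left side of (\ref{eq:pathwise}) is always at most $1$, and $\log a\ge0$. So the inequality also holds in expectation. On $U_l$ the density $e^{-t}$ is within a factor $e^\Delta$ of $e_l/\Delta$. Therefore $\sum_le_l\E\log a(y_l)\le e^\Delta\E\log a_I\le e^\Delta h$, and
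\[
\E\min(Z_{IJ},1)\le e^\Delta\sum_{k<l}\Delta e_l\,\E\min(Z(y_k,y_l),1)+\Pr(\xi'<\Delta)+\Pr(\xi+\xi'\ge\sqrt n).
\]
With (\ref{eq:trunc}) we conclude that
\[
\frac{h'}\Lambda\le\lambda e^{2\Delta}\frac h{\log\Lambda}+\varepsilon_n+o(1),
\]
where $\varepsilon_n$ depends only on $n$ and tends to $0$ as $n\to\infty$. Divide by $h/\log\Lambda$, which is at least $1-o(1)$ by (\ref{eq:long}). Then let $N\to\infty$, and finally $n\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}(b)]
Fix $K$. Take a cascade in which each tree is a single node, the drain is just the sink, and the strands within each stage have equal lengths. This network is series-parallel, and so planar. Put
\[
\rho=\lceil\Lambda\log\Lambda\rceil,\qquad L_0=\rho,\qquad L_k=\rho^k\ \ (k\ge1),\qquad W=\lfloor N/(5\rho^K)\rfloor.
\]
Choose the flows so that $M_0=\rho/(1-\lambda)$ and $M_k=\lambda r^{k-1}M_0$ for $1\le k\le K$. Then $\theta_0=1$, $\theta_1\le\lambda/(1-\lambda)<1$, and $\theta_{k+1}/\theta_k=O(1/\rho)$ for $k\ge1$. For large $N$ this is a cascade with at most $N$ nodes. Since $g_k=2k+1$, its overhead is $O(1/\rho)$.

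By (\ref{eq:cascadeH}) and (\ref{eq:S2}),
\[
H=(1+o(1))\Big(M_0+\sum_{k=2}^KM_k\Big)\log\Lambda,\qquad
H'\ge(1-o(1))\Big(M_1\log\frac1\lambda+\sum_{k=2}^KM_k\log\frac1r\Big)\Lambda.
\]
By (\ref{eq:lambda}), $\log(1/\lambda)=1-r$ and $\log(1/r)=1-r+\lambda$. So as $K\to\infty$, the ratio of the second bracket to the first tends to
\[
\frac{\lambda(1-r)+\frac{\lambda r}{1-r}(1-r+\lambda)}{1+\frac{\lambda r}{1-r}}=\lambda.\qedhere
\]
\end{proof}

\section{Asymmetry must be paid for with dissipation}\label{sec:diss}

In this section there is one source and one sink, and $0<\gamma<1$ is fixed. As in \cite{MR}, the material in a network is $C=\sum\kappa_{ij}^\gamma$ and its dissipation is $D=\sum q_{ij}^2/\kappa_{ij}$, with each edge counted once. A uniform path of $k$ nodes that is built from the same material has dissipation $C^{-1/\gamma}(k-1)^{1+1/\gamma}$ and has $H=H'=\log k!$. We compare $D$ with
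\[
D_0=C^{-1/\gamma}(F-1)^{1+1/\gamma},
\]
the value of this formula at the mean route length.

\begin{theorem}\label{thm:diss}
Every conductance network with one source and one sink has $D\ge D_0$ and
\[
|h-h'|\le\frac\gamma{1-\gamma}\log\frac D{D_0}+\frac2{1-\gamma}.
\]
The coefficient $\gamma/(1-\gamma)$ cannot be reduced, whatever the additive constant, even for networks on a two-dimensional grid.
\end{theorem}

\begin{proof}
Put $\alpha=2\gamma/(1+\gamma)<1$. H\"older's inequality gives the form of Murray's law that is used in \cite[Section 5.2]{MR}:
\begin{equation}\label{eq:murray}
\sum q_{ij}^\alpha\le(D^\gamma C)^{1/(1+\gamma)}=(F-1)(D/D_0)^{\gamma/(1+\gamma)}.
\end{equation}
Since $q_{ij}\le1$, the left side is at least $\sum q_{ij}=F-1$. Hence $D\ge D_0$. At every node $j$ other than the source, $f_j^\alpha\le\sum_iq_{ij}^\alpha$. So
\begin{equation}\label{eq:V}
V:=\sum_jf_j^\alpha\le1+\sum q_{ij}^\alpha\le F(D/D_0)^{\gamma/(1+\gamma)}.
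\end{equation}

The time $\tau=\xi+\xi'$ has density $te^{-t}$, so $\E[f_J^{\alpha-1}/\tau]=\E f_I^{\alpha-1}=V/F$. By Jensen's inequality,
\[
(1-\alpha)\,\E\log\frac1{f_J}=\E\log\frac{f_J^{\alpha-1}}\tau+\E\log\tau\le\log\frac{2V}F.
\]
Taking $\omega_i=\pi$ in (\ref{eq:gibbs}) gives $h'\le\log F+\E\log(1/f_J)$, while $h\ge\log F-1$. Together with reversal, this yields
\begin{equation}\label{eq:gap}
|h-h'|\le1+\frac{1+\gamma}{1-\gamma}\log\frac{2V}F.
\end{equation}
The stated inequality follows from (\ref{eq:V}) and $\log2<1$.

For sharpness, use the cascade (\ref{eq:params}) with $d=2$, $z=1$ and $0<u<v<\min(2u,1)$. It has $h'-h=(v-u+o(1))\Lambda$. Both $F$ and the length of its longest route are $N^{u+o(1)}$, and each of its edges carries flow at least $\theta_K/W=N^{u-v-o(1)}$. Give it the conductances (\ref{eq:realize}). Then $D$ is the pressure drop from source to sink, so $D\le N^{u+o(1)}$. Also
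\[
C\le\sum q_{ij}^\gamma\le(F-1)N^{(1-\gamma)(v-u)+o(1)}.
\]
Hence
\[
\log\frac D{D_0}=\log\frac D{F-1}+\frac1\gamma\log\frac C{F-1}\le\Big(\frac{1-\gamma}\gamma+o(1)\Big)(h'-h),
\]
while $h'-h\to\infty$.
\end{proof}

\begin{corollary}\label{cor:opt}
Put the source and the sink at opposite corners of a $d$-dimensional grid. Every network that minimizes the mixing-dissipation cost $-H+cD$, subject to $\sum\kappa_{ij}^\gamma=C$, satisfies
\[
H'/H=1+O(1/\log N).
\]
The implied constant depends only on $\gamma$ and $d$, and not on $c\ge0$ or $C>0$.
\end{corollary}

\begin{proof}
Let $m=\min\{N,\,1+(D^\gamma C)^{1/(1+\gamma)}\}$. By (\ref{eq:murray}) and (\ref{eq:V}), $n\le F\le V\le m$. Since $F\log(2m/F)\le m$, (\ref{eq:gap}) gives $|H-H'|=O(m)$.

We claim that the grid contains a source-sink path with $k$ nodes, for some $m/(2d)\le k\le m$. If $m<2dn$, take a shortest route of the flow, which has between $n$ and $F$ nodes. Otherwise, take a Hamiltonian path from the source that fills the layers $x_1=\text{const}$ one after another, and follow it for $\lfloor m/2\rfloor$ nodes. Then go straight to the last layer, and within that layer to the sink. This adds at most $dn\le m/2$ nodes, which proves the claim.

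With uniform conductances this path has dissipation at most $D$. Optimality therefore forces $H\ge\log k!$. As $k\ge\max(n,m/(2d))$, this is at least a constant times $m\log N$.
\end{proof}

\section{Discussion}

We have determined, to leading order, how far apart the sender and receiver entropies of one flow can be. The answer is logarithmic in $N$ for a general network, smaller by a factor of order $\log\log N$ when there is one source and one sink, and doubly logarithmic on a grid. In the planar corner-to-corner geometry of \cite{MR}, the two normalized entropies can be chosen independently anywhere in $[\frac12,1]$. Reversal can then halve or double the mixing in a large network, and asymptotically it can do no more.

With one source and one sink, the extreme cases all use the same mechanism: most of the fluid leaves early, and the remainder is held in long, parallel, weakly perfused strands. Such strands are expensive when $\gamma<1$. If the material cost is proportional to vessel volume, so that $\gamma=1/2$, Theorem \ref{thm:diss} reads $|h-h'|\le\log(D/D_0)+4$. The loopy optima computed in \cite{MR} are visibly asymmetric, with a fan near the source. Corollary \ref{cor:opt} shows that, on a large grid, any such asymmetry changes the entropy only by a vanishing fraction. Measurements of total entropy are therefore a weak way to tell whether a large optimal network of this kind favors sending or receiving, and the placement of its loops may be more informative.

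Our sharp constants are asymptotic, and $\log\log N$ grows slowly, so they should not be read as numerical predictions for small grids. The inequality (\ref{eq:gridbound}) and the inequality of Theorem \ref{thm:diss} hold at every size. The extremal networks in Theorem \ref{thm:general} contain nodes of very high degree, and we have not determined the largest ratio among all networks of bounded degree. It would also be useful to extend Theorem \ref{thm:diss} to the distributed sources and sinks of a growing mycelium.

\medskip
\noindent\textbf{Note on Lemma \ref{lem:embed}.} The corner placement in that lemma is claimed only for $L_0\ge2$. The parenthetical remark on $L_0=1$ in its proof is not a complete argument and is not used: the only application has $L_0=2\lceil\Lambda\rceil$.

\end{document}
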